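# The Computational Price of Multi-Step Likelihood-Ratio Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The $N$-step forward trace of Yoon et al. (2026) interpolates between the PPO surrogate ($N=1$) and the exact objective ($N=T$) for responses of length $T$. We study its maximization over tabular policies in a fixed likelihood-ratio trust region, with all responses listed explicitly. Both endpoints take polynomial time. We show that every intermediate horizon is NP-hard when the vocabulary is part of the input. More generally, unless P = NP, a trace with random, position-dependent horizons is tractable exactly when it is memoryless. It follows that, for $N\ge2$ and $T>N(N-1)$, a tractable trace of this kind needs products of $2N-1$ ratios to match the $N$-step bias bound, and this number suffices. For a binary vocabulary, we give an exact algorithm running in time $2^{\min\{N,T-N\}}$ times a polynomial, and show that the base 2 is optimal under the Strong Exponential Time Hypothesis. When $N$ and $T$ are part of the input, approximation within any constant factor is NP-hard, even for a binary vocabulary.

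## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) improves a rollout policy $\mu$ by optimizing a surrogate objective over nearby policies $\pi$. PPO [1] builds this surrogate from individual token ratios $\rho_t=\pi(y_t|y_{<t})/\mu(y_t|y_{<t})$. Yoon et al. [2] reduce its bias by attaching the next $N-1$ ratios to each token:

$$
\mathcal L^{(N)}_\mu(\pi)=\mathbb E_{y\sim\mu}\Big[R(y)\sum_{t=1}^T(\rho_t-1)\Gamma^{(N)}_{t+1}\Big],
\qquad
\Gamma^{(N)}_{t+1}=\prod_{j=t+1}^{\min\{t+N-1,T\}}\rho_j .
$$

Let $\mathcal J$ be the expected reward, suppose $|R|\le\xi$ and $|\rho_t-1|\le\epsilon$, and let $\delta$ be the largest token-level total variation distance between $\mu$ and $\pi$. Their main theorem gives

$$
\mathcal J(\pi)-\mathcal J(\mu)\ \ge\ \mathcal L^{(N)}_\mu(\pi)-2\xi(T-N)(T-N+1)\delta^2, \tag{1}
$$

together with a sampling penalty that grows with $N$. They conclude that an intermediate horizon is often the best choice.

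This theorem evaluates a given policy. A natural strengthening would also *find* the policy with the best surrogate value in the trust region. For tabular policies, this is easy at both endpoints. At $N=1$ the problem separates across prefixes, and at $N=T$ backward induction solves it.

We show that the strengthening fails between the endpoints, under standard complexity assumptions. A sliding window drops an early ratio partway through the response. That ratio then acts as an exchange rate between gains made before and after it is dropped. The best decision at a late prefix therefore depends on the policy at its ancestors, and branches that share ancestors become coupled constraints.

Our contributions are as follows. All concern tabular policies and the trust region $|\rho_t-1|\le\epsilon$.

- **A dichotomy for forward traces.** With an unrestricted vocabulary, maximization takes polynomial time for memoryless traces and is NP-hard for all others, including every $1<N<T$ (Theorem 1).
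- **The exact price of tractability.** In the same setting, for $N\ge2$ and $T>N(N-1)$, the shortest tractable trace satisfying (1) multiplies $2N-1$ ratios, unless P = NP (Corollary 2).
- **Optimal exponential time.** For a binary vocabulary, the cost is $2^{\min\{N,T-N\}}$ times a polynomial. Under the Strong Exponential Time Hypothesis (SETH), the base cannot be reduced (Theorem 3).
- **Inapproximability.** For a binary vocabulary and growing horizons, no polynomial-time algorithm guarantees a constant fraction of the optimum, unless P = NP (Theorem 4).

## 2 Preliminaries

We fix a prompt and a rational $\epsilon\in(0,1/2]$. The *trust region* consists of all policies satisfying

$$
|\pi(a|s)-\mu(a|s)|\le\epsilon\,\mu(a|s)\qquad\text{for every prefix } s \text{ and token } a.
$$

This is the ratio hypothesis of (1), and it implies $\delta\le\epsilon/2$. Policies are tabular, so the distributions at different prefixes are separate variables.

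**Trace profiles.** We allow the trace at position $t$ to end at a random position $m_t\in\{t,\dots,T\}$, drawn independently of the response. Its *profile* is the array $q_{tk}=\mathbb P(m_t\ge k)$, $t\le k$, which we assume rational. Define

$$
\Phi_q(y)=\sum_{t=1}^T(\rho_t-1)\,\mathbb E_{m_t}\Big[\prod_{j=t+1}^{m_t}\rho_j\Big],
\qquad
\mathcal L^q_\mu(\pi)=\mathbb E_\mu[R\,\Phi_q].
$$

The $N$-step trace has $q_{tk}=\mathbf 1\{k-t<N\}$. The *span* of $q$ is the length of its longest product, $1+\max\{k-t:q_{tk}>0\}$. We call $q$ *memoryless* if

$$
q_{ik}=q_{ij}\,q_{jk}\qquad\text{for all } i<j<k.
$$

Examples are geometric traces, $q_{tk}=\lambda^{k-t}$, and *block traces*, which partition the positions into intervals and let $m_t$ be the end of the interval containing $t$.

**The maximization problem.** An instance lists responses $y^{(1)},\dots,y^{(G)}$ of positive $\mu$-probability, weights $c_1,\dots,c_G$, and $\mu(\cdot|s)$ at every proper prefix $s$ of a listed response. All numbers are rationals written in binary, and $M$ denotes the input length. The task is to maximize

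$$
F(\pi)=\sum_{i=1}^G c_i\,\Phi_q(y^{(i)})
$$

over the trust region. Since $F(\mu)=0$, the optimum OPT is nonnegative. A *$C$-approximation* is a feasible policy with $F(\pi)\ge\mathrm{OPT}/C$.

The empirical surrogate of [2] has $c_i=R(y^{(i)})/G$. In a *population instance*, the list is the whole support of $\mu$ and $c_i=\mu(y^{(i)})R(y^{(i)})$ with $R\in[0,1]$, so that $F=\mathcal L^q_\mu$. Our algorithms allow arbitrary weights, and our lower bounds use population instances. The lower bounds also apply to the empirical surrogate, since assigning reward $c_i$ to response $i$ gives the objective $F/G$.

**Backward form.** Let $c(s)$ be the total weight of the listed responses extending $s$. Write $\rho(a|s)=\pi(a|s)/\mu(a|s)$ and

$$
A_\pi(s)=\sum_a c(sa)\big(\rho(a|s)-1\big).
$$

Here and below, such sums run over prefixes of listed responses.

**Lemma 1.** *Let $x_t=\rho_t-1$. For a prefix $s=y_{<k}$, put $\Lambda(s)=1+\sum_{i<k}q_{ik}x_i\prod_{i<j<k}\rho_j$. Then*

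$$
\Phi_q=\sum_{\emptyset\ne I\subseteq[T]}q_{\min I,\max I}\prod_{t\in I}x_t,
\qquad
F(\pi)=\sum_s\Lambda(s)A_\pi(s). \tag{2}
$$

*Adding a constant to $R$ does not change $\mathcal L^q_\mu$. For the $N$-step trace, $\Lambda(s)$ is the product of the last $\min\{N-1,|s|\}$ ratios along $s$, and every feasible $\pi$ satisfies*

$$
\mathcal L^{(N)}_\mu(\pi)=\mathbb E_\pi\Big[\sum_{t=1}^T\frac{\Delta_t}{\prod_{j\le t-N}\rho_j}\Big],
\qquad
\Delta_t=\mathbb E_\mu[R\mid y_{\le t}]-\mathbb E_\mu[R\mid y_{<t}]. \tag{3}
$$

The proof is in Appendix B.1. By the lemma, our constructions may use arbitrary rational rewards and rescale them to $[0,1]$ afterwards.

## 3 Maximizing Forward-Trace Surrogates

### 3.1 Theoretical Analysis

**Theorem 1 (Dichotomy).** *Fix $T$ and a profile $q$, and let the vocabulary be part of the input.*

1. *If $q$ is memoryless, an exact maximizer can be computed in polynomial time. This remains true when $T$ and $q$ are part of the input.*
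2. *Otherwise, exact maximization is NP-hard on population instances.*

*In particular, the $N$-step problem is NP-hard for every fixed pair $1<N<T$.*

The proof is in Appendix B.2. The last assertion holds because $q_{1,N}=q_{N,N+1}=1$ while $q_{1,N+1}=0$.

**What a tractable trace can guarantee.** The dichotomy determines how much longer the products must become if we want both the bias bound (1) and an efficient maximizer.

**Corollary 2 (Price of tractability).** *Fix $N\ge2$ and $T>N(N-1)$. Say that $q$ matches horizon $N$ if (1) holds with $\mathcal L^q_\mu$ in place of $\mathcal L^{(N)}_\mu$, for all vocabularies, all $\mu$, all feasible $\pi$ and all $|R|\le\xi$.*

1. *The block trace with blocks of length $2N-1$, the last possibly shorter, matches horizon $N$ and can be maximized in polynomial time.*
2. *Every profile of span at most $2N-2$ that matches horizon $N$ is NP-hard to maximize, with the vocabulary part of the input.*

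The proof is in Appendix B.3.

**Small vocabularies.** The reduction in Theorem 1 is from Partition, so it uses many tokens and high-precision probabilities. The next two results use only two tokens, and their hardness comes from the length of the trace. Recall that SETH [3] asserts that for every $\gamma\in(0,1)$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O((2-\gamma)^\nu)$.

**Theorem 3 (Exact complexity).** *Consider the $N$-step problem for a binary vocabulary, with $N$ and $T$ part of the input.*

1. *An exact maximizer can be computed in time $2^{\min\{N,T-N\}}\mathrm{poly}(M)$.*
2. *Under SETH, no exact algorithm runs in time $(2-\gamma)^{\max\{N,T-N\}}\mathrm{poly}(M)$ for any $\gamma\in(0,1)$, even on population instances.*

Because part 2 has a maximum in the exponent, it excludes a smaller base in either $N$ or $T-N$. The proof is in Appendix B.5.

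**Theorem 4 (Inapproximability).** *Consider population instances of the problem in Theorem 3.*

1. *For every constant $C\ge1$, finding a $C$-approximation is NP-hard.*
2. *For every $\gamma\in(0,1)$, no polynomial-time algorithm finds a $2^{(\log M)^{1-\gamma}}$-approximation, unless NP has deterministic quasi-polynomial-time algorithms.*

The proof is in Appendix B.6. In these instances the true reward is trivial to maximize, so all of the difficulty is introduced by the surrogate.

### 3.2 Toy Example: Three Tokens

Take $T=3$ and $N=2$. The first token $v$ has probability $\mu_v$ and does not affect the reward. The next two tokens are fair signs $a,b\in\{\pm1\}$, and $R=\epsilon a+(1-a)b$.

Let $\pi$ give $v$ the ratio $1+x_v$, give $a$ the conditional mean $\theta_v$, and give $b$ its best feasible mean $\epsilon$. The choice $a=+1$ earns its gain immediately, while $a=-1$ earns it one token later. The two choices are equally good, and $\mathcal J(\pi)-\mathcal J(\mu)=\epsilon$ for all $x$ and $\theta$.

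The surrogate, however, multiplies only the earlier gain by $1+x_v$:

$$
\mathcal L^{(2)}_\mu(\pi)=\sum_v\mu_v\big[(1+x_v)\epsilon\theta_v+(1-\theta_v)\epsilon\big]
=\epsilon+\epsilon\sum_v\mu_vx_v\theta_v .
$$

The best $\theta_v$ therefore copies the sign of $x_v$. What remains is to maximize $\sum_v\mu_v|x_v|$ subject to $|x_v|\le\epsilon$ and $\sum_v\mu_vx_v=0$, which encodes Partition. Theorems 3 and 4 use the same effect to let many branches read one shared sequence of decisions.

### 3.3 Implications for Implementation

**Stop-gradient.** The NFPO algorithm of [2] freezes the trace when taking gradients. Leaving aside its clipping and masking, a policy that is optimal against its own frozen trace can be computed in polynomial time. Indeed, the frozen coefficients at a prefix depend only on its descendants, so one can solve the prefixes from the leaves upward. By Theorem 4, this procedure gives no constant-factor guarantee for $\mathcal L^{(N)}_\mu$ unless P = NP, and neither does any polynomial-time modification of it.

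**Short traces.** When $N\epsilon$ is bounded, approximation is easy. The maximizer for $N=1$ attains $A^*(s)=\max_\pi A_\pi(s)\ge0$ at every prefix. By Lemma 1, its $N$-step value is at least $(1-\epsilon)^{N-1}\sum_sA^*(s)$, while $\mathrm{OPT}\le(1+\epsilon)^{N-1}\sum_sA^*(s)$. Theorem 4 therefore requires long traces. It does not contradict the empirical gains reported in [2] for $N=4$ and $N=8$.

## 4 Conclusion

The trace horizon affects computation as well as bias and variance. Unless P = NP, the only forward traces that admit efficient exact maximization for all vocabularies are the memoryless ones. On long responses, these need span $2N-1$ to match the $N$-step bias bound.

Our lower bounds are worst-case statements about the unclipped surrogate, and the constructions use deterministic tokens and fractional rewards. We have not determined the best polynomial-time approximation ratio, and we do not treat trust regions defined by total variation alone.

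## Appendix A Related Works

**Surrogate objectives.** The closest work is Yoon et al. [2], whose bound extends the $N=1$ bound of Qi et al. [4]. Li et al. [5] improve the dependence on $T$ for $N=1$. Tang et al. [6] and Deshmukh et al. [7] study other higher-order or multi-step objectives. We know of no earlier complexity lower bound for maximizing forward-trace surrogates.

**Memoryless traces.** The tractable side of Theorem 1 builds on known ideas. Products over disjoint segments appear, for example, in the turn-level surrogate of [8]. For geometric traces on population instances, our backward induction computes a trust-region version of the $\kappa$-greedy policy of Efroni et al. [9]. The recursion for $\Lambda$ has the form of the discounted ratio update of Gelada and Bellemare [10]. Our contribution to the dichotomy is the hardness of every other profile.

**Hardness in reinforcement learning.** Planning is NP-hard with restricted controllers [11], transition lookahead [12], or max@$k$ objectives [13]. In those settings the underlying control problem is hard, whereas here it is solved by backward induction. Reducing Partition to norm maximization is classical [14], and the random-labeling step in Appendix B.6 is standard in Label Cover reductions; see [17].

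## Appendix B Detailed Proofs

A token is *forced* if $\mu$ emits it with probability one. Its ratio is then $1$ throughout the trust region. A *fair sign* is a token that is uniform on $\{\pm1\}$ under $\mu$. A feasible policy can give it any conditional mean in $[-\epsilon,\epsilon]$. In every construction, unspecified tokens are forced.

### B.1 Proof of Lemma 1

Expand each product of ratios in $\Phi_q$ using $\rho_j=1+x_j$. The monomial indexed by $I$ arises only from $t=\min I$, and it is present exactly when $m_t\ge\max I$. This proves the first identity in (2). Grouping the monomials by their largest index gives

$$
\Phi_q=\sum_k\Lambda(y_{<k})\,x_k .
$$

Summing over the list proves the second identity. Since $\mathbb E_\mu[x_k\mid y_{<k}]=0$, we have $\mathbb E_\mu\Phi_q=0$, so constant shifts of $R$ have no effect.

For the $N$-step trace, the sum defining $\Lambda(y_{<t})$ telescopes to $\prod_{j=\max\{1,t-N+1\}}^{t-1}\rho_j$. Both $x_t$ and $\Delta_t$ have mean zero under $\mu$ given $y_{<t}$. Hence

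$$
\mathbb E_\mu[R\,\Lambda(y_{<t})x_t]
=\mathbb E_\mu[\Delta_t\Lambda(y_{<t})x_t]
=\mathbb E_\mu[\Delta_t\Lambda(y_{<t})\rho_t].
$$

Finally, $\Lambda(y_{<t})\rho_t=\prod_{j\le t}\rho_j\big/\prod_{j\le t-N}\rho_j$. The numerator changes the measure from $\mu$ to $\pi$, which gives (3). ∎

### B.2 Proof of Theorem 1

**Step 1: Memoryless profiles.** Put $\lambda_t=q_{t,t+1}$ for $t<T$, and $\lambda_T=0$. Since $q_{i,t+1}=q_{it}\lambda_t$, for $|s|=t-1$ with $t<T$ we have

$$
\Lambda(sa)=1-\lambda_t+\lambda_t\rho(a|s)\Lambda(s).
$$

Set $D_\pi=0$ on complete responses. For $|s|=t-1$, set

$$
D_\pi(s)=A_\pi(s)+\lambda_t\sum_a\rho(a|s)D_\pi(sa).
$$

Solve this equation for $A_\pi(s)$, substitute into (2), and use the recursion for $\Lambda$. The result is

$$
F(\pi)=D_\pi(\emptyset)+\sum_{s\ne\emptyset}(1-\lambda_{|s|})D_\pi(s).
$$

The coefficients $\lambda_t\rho(a|s)$ are nonnegative, so backward induction maximizes all the values $D_\pi(s)$ simultaneously. Since $1-\lambda_t\ge0$, it also maximizes $F$.

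Each step maximizes a linear function over a box intersected with a simplex, which is a fractional knapsack problem. Its vertices depend only on $\mu(\cdot|s)$ and $\epsilon$, so all numbers have polynomial bit length.

**Step 2: Other profiles.** Choose $i<j<k$ with $q_{ik}\ne q_{ij}q_{jk}$. Take a Partition instance with positive integers $w_v$. At position $i$, let $\mu$ emit token $v$ with probability $\mu_v\propto w_v$. Put fair signs $a$ and $b$ at positions $j$ and $k$, and let

$$
R=\epsilon q_{jk}\,a+(1-a)b.
$$

Let $1+x_v$ be the ratio of $v$. Write $\theta_v=\mathbb E_\pi[a\mid v]$ and $\phi_v=\mathbb E_\pi[b\mid v,a=-1]$. Only subsets of $\{i,j,k\}$ contribute to (2), and averaging over $a$ and $b$ gives

$$
F=\sum_v\mu_v\Big[\epsilon q_{jk}\theta_v(1+q_{ij}x_v)+\phi_v\big(1-q_{jk}\theta_v+q_{ik}x_v(1-\theta_v)\big)\Big].
$$

The coefficient of $\phi_v$ is at least $(1-\theta_v)(1-\epsilon)$ if $\theta_v\ge0$, and at least $1-\epsilon(1+\epsilon)$ otherwise. Both are positive, so $\phi_v=\epsilon$ is optimal. Using $\sum_v\mu_vx_v=0$, the objective becomes

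$$
\epsilon+\epsilon\,(q_{ij}q_{jk}-q_{ik})\sum_v\mu_vx_v\theta_v .
$$

Its maximum over $\theta$ is $\epsilon+\epsilon^2|q_{ij}q_{jk}-q_{ik}|\sum_v\mu_v|x_v|$. The sum is at most $\epsilon$, with equality exactly when every $x_v=\pm\epsilon$. Such an $x$ is feasible if and only if the integers split into two parts of equal sum. ∎

### B.3 Proof of Corollary 2

Let $Q(q)=\sum_{i<k}q_{ik}=\sum_t\mathbb E[m_t-t]$. For the $N$-step trace, this equals

$$
Q_N=(N-1)T-\tfrac12N(N-1)=\tbinom T2-\tfrac12(T-N)(T-N+1).
$$

**Step 1: A profile matches horizon $N$ if and only if $Q(q)\ge Q_N$.** For sufficiency we follow the argument of [2]. The choice $m_t=T$ for all $t$ gives $\mathcal J(\pi)-\mathcal J(\mu)$ by telescoping. Ending the $t$-th trace at $m$ instead changes its term by at most

$$
\xi\,\mathbb E_\mu\Big[|x_t|\prod_{t<j\le m}\rho_j\ \Big|\prod_{j>m}\rho_j-1\Big|\Big]\le4\xi(T-m)\delta^2 .
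$$

Here the last factor has conditional mean at most $2(T-m)\delta$ by coupling, the middle product has conditional mean one, and $\mathbb E_\mu|x_t|\le2\delta$. Averaging over $m_t$ and summing over $t$ bounds the bias by $4\xi\delta^2\big(\binom T2-Q(q)\big)$.

For necessity, use independent tokens in $\{0,+,-\}$. Give them probabilities $(1-2w,w,w)$ under $\mu$ and $(1-2w,(1+\epsilon)w,(1-\epsilon)w)$ under $\pi$, so that $\delta=\epsilon w$. Let $R=-\xi(-1)^{\#\{t:\,y_t=-\}}$. Then

$$
\mathbb E_\mu\Big[R\prod_{t\in I}x_t\Big]=-\xi(2\delta)^{|I|}(1-2w)^{T-|I|}.
$$

By (2), as $w\to0$,

$$
\mathcal J(\pi)-\mathcal J(\mu)-\mathcal L^q_\mu(\pi)=-4\xi\delta^2\Big(\tbinom T2-Q(q)\Big)+O(\delta^3).
$$

This violates (1) for small $w$ if $Q(q)<Q_N$.

**Step 2: Span $2N-1$ suffices.** On a full block of length $2N-1$, the average of $m_t-t$ is $N-1$. On a final partial block, $m_t=T$. Hence $Q(q)\ge\sum_t\min\{N-1,T-t\}=Q_N$. Block traces are memoryless, so Theorem 1 supplies the algorithm.

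**Step 3: Shorter memoryless traces fail.** Let $q$ be memoryless with span at most $2N-2$. Cut $[T]$ after each $t$ with $q_{t,t+1}=0$. Then $q_{ik}>0$ within a piece and $q_{ik}=0$ across pieces. Every piece therefore has length at most $2N-2$, and

$$
Q(q)\le\tfrac12T(2N-3)<Q_N,
$$

where the last inequality is equivalent to $T>N(N-1)$. So a matching profile of this span is not memoryless, and Theorem 1 shows that it is NP-hard. ∎

### B.4 A Shared Prefix

Both remaining reductions use the following construction. Let $N>n$, $T=N+n$ and $0<\kappa\le\epsilon$. The first $n$ positions form a *stem*, and each is either forced or *free*. At a free position, $\mu$ continues with probability $\epsilon/(\epsilon+\kappa)$ and exits otherwise. The feasible ratios for continuing are then exactly $[1-\kappa,1+\kappa]$.

A response that never exits enters the *body*, which occupies positions $n+1,\dots,T$. After an exit, all tokens are forced, and the reward equals the mean reward of the body under $\mu$. We call position $N+j$ *offset $j$*.

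**Lemma B.1.** *Let $p>0$ be the probability that $\mu$ enters the body. For $0\le j\le n$, let $S_j=\prod_{i=j+1}^n\rho_i$, using the ratios for continuing along the stem. Then*

$$
\frac{\mathcal L^{(N)}_\mu(\pi)}{p}
=\mathbb E_\pi\Big[S_0\sum_{n<t<N}\Delta_t+\sum_{j=0}^nS_j\Delta_{N+j}\ \Big|\ \text{body}\Big]. \tag{4}
$$

*Proof.* The increments $\Delta_t$ vanish on the stem and after an exit. The policy $\pi$ enters the body with probability $p\prod_{i\le n}\rho_i$. Substituting into (3) gives (4). ∎

### B.5 Proof of Theorem 3

**Step 1: The algorithm.** With two tokens, the trust region at each prefix is a segment. Since $F$ is affine in each $\pi(\cdot|s)$ separately, some maximizer chooses an endpoint at every prefix.

By Lemma 1, the terms of (2) in the subtree of $s$ depend on decisions outside that subtree only through the nearest $N-1$ ancestors of $s$. For each $s$ and each of the at most $2^{N-1}$ choices at these ancestors, compute the best subtree value. To do so, try both endpoints at $s$ and add the stored values of its children. This takes time $2^{N}\mathrm{poly}(M)$.

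Alternatively, put $K=T-N$. For $t>K$,

$$
\Lambda(y_{<t})=\omega_t\prod_{K<j<t}\rho_j,
\qquad
\omega_t=\prod_{j=\max\{1,t-N+1\}}^{K}\rho_j .
$$

Fix a prefix of length $K$ and the endpoints at its $K$ ancestors. This fixes every $\omega_t$. Its subtree is then solved by the backward induction

$$
D(s)=\max_{\pi(\cdot|s)}\Big[\omega_{|s|+1}A_\pi(s)+\sum_a\rho(a|s)D(sa)\Big],
$$

with $D=0$ on complete responses. Solve the top $K$ levels by storing one value per prefix and per choice at all its ancestors. This takes time $2^{K}\mathrm{poly}(M)$. Running the faster of the two procedures proves part 1.

**Step 2: The reduction.** Take a $k$-CNF formula on $\nu\ge k$ variables. We may assume that each clause contains exactly $k$ distinct variables, by splitting shorter clauses on further variables. By removing duplicates and then repeating clauses, we may assume that there are $2^d$ clauses, with $d=O(k\log\nu)$. Set

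$$
n=\nu+1,\qquad N=n+d+k+1,\qquad
\kappa=\frac{\epsilon^k4^{-d}}{8k\nu},\qquad B=\frac5{\epsilon\kappa}.
$$

Stem positions $1,\dots,\nu$ are free, and position $n$ is forced.

The body begins with $d$ fair signs that select a clause. Let its variables be $j_1,\dots,j_k$, and let its $i$-th literal be true when variable $j_i$ equals $\sigma_i\in\{\pm1\}$. Next come $k$ fair signs $a_1,\dots,a_k$. Put $I=\bigcup_i\{j_i-1,j_i\}$. There is a fair sign $b_j$ at each offset $j\in I$, and a fair sign $b_*$ at offset $n$. Define

$$
P(a)=\prod_{i=1}^k\frac{\epsilon-\sigma_ia_i}{2},
\qquad
H=B\Big(4k+\sum_{j\in I}(b_j-\epsilon)\Big)-P(a),
$$

$$
R=\frac1{\epsilon\kappa}\sum_{i=1}^ka_i\,(b_{j_i-1}-b_{j_i})+\frac{b_*H}{\epsilon}.
$$

We have $|P|\le1$ and $H\ge Bk-1>0$. The support has at most $\nu+2^{d+3k+1}$ responses, so $M$ is polynomial in $\nu$ for fixed $k$.

**Step 3: Optimizing the signs $b$.** By Step 1 we may take $\rho_j=1+\kappa z_j$ on the stem, with $z\in\{\pm1\}^\nu$. We read $z$ as a truth assignment. Then

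$$
S_{j-1}-S_j=\kappa z_jS_j\quad(1\le j\le\nu),
\qquad
|S_j-1|\le2\nu\kappa\le1\quad(0\le j\le n).
$$

Write the first part of $R$ as $\sum_{j\in I}w_jb_j$. Each $w_j$ depends only on the clause and on $a$, and $|w_j|\le2/(\epsilon\kappa)$. The only nonzero increments are $\Delta_{N+j}=w_jb_j$ for $j\in I$ and $\Delta_T=b_*H/\epsilon$. By (4),

$$
F/p=\mathbb E_\pi\Big[\sum_{j\in I}S_jw_jb_j+b_*H/\epsilon\ \Big|\ \text{body}\Big].
$$

Since $H>0$, it is optimal to give $b_*$ conditional mean $\epsilon$. The coefficient of $b_j$ then becomes $B+S_jw_j>0$, so it is optimal to give each $b_j$ conditional mean $\epsilon$ too. This leaves

$$
F/p=4kB+\mathbb E_\pi\Big[\sum_{i=1}^ka_iz_{j_i}S_{j_i}-P(a)\ \Big|\ \text{body}\Big].
$$

Replacing each $S_{j_i}$ by $1$ changes this value by at most $2k\nu\kappa=\epsilon^k4^{-d}/4$.

**Step 4: Optimizing the signs $a$.** Let $g(a)=\sum_ia_iz_{j_i}-P(a)$. Changing $a_i$ from $-z_{j_i}$ to $z_{j_i}$ raises the sum by $2$ and changes $P$ by at most $2$. So $g$ is nondecreasing in each $a_iz_{j_i}$.

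Averaging out the last sign with a fixed mean preserves this property. By backward induction, it is optimal to draw the $a_i$ independently with means $\epsilon z_{j_i}$. This gives

$$
\mathbb E\,g=k\epsilon-\epsilon^k\prod_{i=1}^k\frac{1-\sigma_iz_{j_i}}2
=k\epsilon-\epsilon^k\,\mathbf 1\{z\text{ violates the clause}\}.
$$

**Step 5: The gap.** Every feasible policy selects each clause with probability at least $4^{-d}$. Put $\tau=4kB+k\epsilon$. If the formula is satisfiable, then $\mathrm{OPT}/p\ge\tau-\frac14\epsilon^k4^{-d}$. Otherwise, $\mathrm{OPT}/p\le\tau-\frac34\epsilon^k4^{-d}$.

Thus OPT decides satisfiability, and $\max\{N,T-N\}=\nu+O(k\log\nu)$. An algorithm as in part 2 would solve $k$-SAT in time $(2-\gamma)^\nu\nu^{O_k(1)}$ for every $k$, contradicting SETH. ∎

### B.6 Proof of Theorem 4

A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $f_{uv}:\Sigma_U\to\Sigma_V$ for each edge. A labeling $\ell$ satisfies $uv$ if $f_{uv}(\ell_u)=\ell_v$. We use the following consequence of the PCP theorem [15] and parallel repetition [16], in the regular form obtained from [17].

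> There is a constant $c>0$ such that, for every $r\ge1$, a 3-SAT formula of size $\nu$ can be converted in time $\nu^{O(r)}$ into a biregular Label Cover instance with alphabets of size $2^{O(r)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a fraction $\eta=2^{-cr}$ of the edges.

**Step 1: Two components.** A *sampler* for $w$ items occupies $w$ positions. At its $i$-th position, if no item has been chosen yet, $\mu$ chooses item $i$ with probability $1/(3w)$. If no item is ever chosen, the rest of the response is forced and the reward is $0$. Each item is chosen with probability at least $1/(5w)$ under $\mu$, and at most $1/(2w)$ under any feasible policy.

A *selector* produces $k_0=\lceil\log_2|\Sigma_U|\rceil$ bits, each the majority of $h_0$ fair signs, and maps the bit strings onto $\Sigma_U$. Let $h_0$ be the least odd integer with $k_0e^{-\epsilon^2h_0/2}\le1/2$. By Hoeffding's inequality, a feasible policy can produce any prescribed label with probability at least $1/2$. The selector has $2^{O_\epsilon(r\log(2r))}$ outcomes.

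**Step 2: The reduction.** Number the pairs in $V\times\Sigma_V$ by $e=1,\dots,m$. Put $\kappa=\epsilon/(2|V|)$. Choose an integer $h=O_\epsilon(m+r)$ such that $P_*=((1+\epsilon)/2)^h$ and $\zeta=2^{m-h}$ satisfy

$$
3\zeta\le P_*\kappa\sqrt\eta/200. \tag{5}
$$

This is possible because $\zeta/P_*=2^m(1+\epsilon)^{-h}$. The stem has length $n=mh$, with free positions $h,2h,\dots,mh$.

The body first samples $u\in U$, then selects a label $\ell\in\Sigma_U$, and then samples a neighbor $v$ of $u$. Choose $N$ so that these stages end at position $N-1$. Let $e$ be the index of the pair $(v,f_{uv}(\ell))$.

Offsets $(e-1)h,\dots,eh-1$ form a *lock* of $h$ fair signs. At the first minus sign, the rest of the response is forced and the reward is $0$. If all $h$ signs are plus, there is one more fair sign $b$ at offset $eh$, and

$$
R=\omega_e\,(b/\epsilon-1),\qquad\omega_e=(1+\kappa)^{-(m-e)}.
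$$

A lock and its final sign have only $h+2$ outcomes. For $r\le\nu$, the instance can therefore be listed in time $\nu^{O_\epsilon(r)}$.

**Step 3: The surrogate value.** Let $Z$ indicate that the response passes a lock. Every $S_j$ is at most $2^m$. The increments in (4) fall into three groups.

- Before the lock, the conditional mean reward under $\mu$ stays in $[-2^{-h},0]$. All nonzero increments there have weight $S_0$, so they telescope to a contribution of at most $\zeta$ in absolute value.
- Within the lock, all increments have weight $S_{(e-1)h}$, and they sum to $-Z\omega_e+2^{-h}\omega_e$.
- The increment at offset $eh$ is $Z\omega_eb/\epsilon$, and it has weight $S_{eh}$.

Therefore, reading the expression inside the expectation as $0$ when $Z=0$,

$$
\Big|F/p-\mathbb E_\pi\big[Z\,\omega_e\,(S_{eh}\,b/\epsilon-S_{(e-1)h})\ \big|\ \text{body}\big]\Big|\le2\zeta. \tag{6}
$$

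Since $b$ has conditional mean at most $\epsilon$, passing lock $e$ earns at most

$$
g_e=\omega_e\,(S_{eh}-S_{(e-1)h})_+=\tilde S_e\,(1-\rho_{eh})_+,
\qquad
\tilde S_e=\prod_{e'>e}\frac{\rho_{e'h}}{1+\kappa}.
$$

Here $0<\tilde S_0\le\dots\le\tilde S_m=1$, and

$$
\tilde S_e-\tilde S_{e-1}=\tilde S_e\Big(1-\frac{\rho_{eh}}{1+\kappa}\Big)\ge g_e .
$$

Thus all locks draw on a common budget:

$$
0\le g_e\le\kappa,\qquad\sum_eg_e\le1. \tag{7}
$$

**Step 4: Completeness.** Suppose a labeling satisfies all edges. Call the $|V|$ pairs $(v,\ell_v)$ *marked*. Set $\rho_{eh}=1-\kappa$ for marked $e$, and $\rho_{eh}=1+\kappa$ otherwise. Then $\tilde S_e\ge(1-2\kappa)^{|V|}\ge1/2$, so $g_e\ge\kappa/2$ for marked $e$.

Follow $\mu$ in both samplers, and aim the selector at $\ell_u$. The body then reaches a marked lock with probability at least $\frac15\cdot\frac12\cdot\frac15$. At a marked lock, give every sign, including $b$, mean $\epsilon$. This earns $P_*g_e$ in (6). At an unmarked lock, follow $\mu$, which loses at most $\zeta$. By (5) and (6),

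$$
\mathrm{OPT}/p\ \ge\ P_*\kappa/100-3\zeta\ \ge\ P_*\kappa/200 .
$$

**Step 5: Soundness.** Suppose no labeling satisfies more than a fraction $\eta$ of the edges, and fix any feasible policy. Write $z(v,\sigma)=g_e/\kappa$, where $e$ indexes $(v,\sigma)$. By (7), $z\in[0,1]$ and $\sum z\le2|V|/\epsilon$.

For each $u$, let $\ell_u$ maximize $\sum_{v\sim u}z(v,f_{uv}(\ell))$ over $\ell$. A lock is passed with probability at most $P_*$. The sampler bounds and (6) give

$$
F/p\le\frac{P_*\kappa}{4}\cdot\frac1{|E|}\sum_{uv\in E}z\big(v,f_{uv}(\ell_u)\big)+2\zeta. \tag{8}
$$

Call $v$ *heavy* if $\sum_\sigma z(v,\sigma)>\eta^{-1/2}$. At most a fraction $2\sqrt\eta/\epsilon$ of $V$ is heavy. By regularity, edges at heavy vertices contribute at most $2\sqrt\eta/\epsilon$ to the average in (8).

Give each remaining vertex $v$ the label $\sigma$ with probability $\sqrt\eta\,z(v,\sigma)$, and complete the labeling arbitrarily. Together with the labels $\ell_u$, this satisfies an expected fraction of edges at least $\sqrt\eta$ times the contribution of these vertices to the average. That fraction is at most $\eta$, so their contribution is at most $\sqrt\eta$. Hence

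$$
\mathrm{OPT}/p\ \le\ \frac{P_*\kappa}{4}\Big(1+\frac2\epsilon\Big)\sqrt\eta+2\zeta\ \le\ \frac{P_*\kappa\sqrt\eta}{\epsilon}.
$$

**Step 6: Parameters.** The bounds in Steps 4 and 5 differ by the factor $\epsilon\,2^{cr/2}/200$. Since $F$ can be evaluated exactly, any better approximation ratio decides the formula. A sufficiently large constant $r$ proves part 1.

For part 2, take $r=\lceil(\log\nu)^{k}\rceil$ for a constant $k$ with $k/(k+1)>1-\gamma$. Then $\log M=O((\log\nu)^{k+1})$, so the gap exceeds $2^{(\log M)^{1-\gamma}}$ for large $\nu$. The assumed algorithm would therefore solve 3-SAT in quasi-polynomial time. ∎
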